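# Parallel optimal univariate microaggregation: a nearly tight work-depth trade-off for concave costs

Claude

*Autonomous unpublished manuscript*

## Abstract

For concave cost functions, optimal univariate microaggregation is an instance of the concave least weight subsequence problem and takes linear time on sorted data. We ask how much work is needed in parallel when the costs are arbitrary real numbers that can be evaluated in constant time. Write the available depth as $R=n^\varepsilon$, with $2\le R\le n$. We give an exact deterministic algorithm with depth $R\log^{O(1)}n$ and work $n^{2-\Omega(\sqrt\varepsilon)}$. For small $\varepsilon$, this beats the product of about $n^2$ between work and depth of earlier algorithms.

Conversely, for $\varepsilon$ below an absolute constant, every randomized algorithm that accesses the costs as a black box in $R$ rounds needs $n^{2-O(\sqrt{\varepsilon\log(1/\varepsilon)})}$ evaluations. In this model, the optimal work at polylogarithmic depth is therefore $n^2/2^{(\log n)^{1/2+o(1)}}$, and truly subquadratic work requires polynomial depth.

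## 1 Introduction

Before records about individuals are published, they are often coarsened so that no record stands out. Microaggregation [1] forms clusters of at least $k$ records and releases one representative per cluster. The clusters are chosen to minimize a cost that measures the lost information.

For scalar data, the problem is called univariate microaggregation (UM). Stamm and Schaub [2] reduced its running time on sorted data from $O(kn)$ [3] to $O(n)$ for concave costs, by treating it as a concave least weight subsequence (LWSS) problem. Their staggered algorithm performs about $n/k$ matrix searches, and each search waits for the previous one.

We study whether this waiting can be avoided. Multiplying the matrices instead gives polylogarithmic depth, but it brings the work back to about $kn$. With depth about $R$, the better of the two methods has work about $n^2/R$ in the worst case. The known parallel algorithms for concave LWSS with real costs lie on the same curve. We show that this curve is not optimal, and we nearly determine the optimal one.

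**Contributions.** Let $\varepsilon=\log R/\log n$.

- We solve concave LWSS with real costs, and hence UM for ordered minimizable concave costs, with depth $R\log^{O(1)}n$ and work $O(n^{2-\alpha\sqrt\varepsilon})$ for a constant $\alpha>0$ (Theorem 7).
- For $\varepsilon$ below a constant, we prove that $n^{2-O(\sqrt{\varepsilon\log(1/\varepsilon)})}$ evaluations of a black-box cost are necessary in $R$ rounds (Theorem 12). This holds for randomized algorithms and needs no complexity assumption. It already holds for the class of costs for which the staggered algorithm was designed.

At polylogarithmic depth, the best possible saving over $n^2$ for black-box costs thus lies between $2^{\Omega(\sqrt{\log n\log\log n})}$ and $2^{O(\sqrt{\log n}\,\log\log n)}$.

**Outline.** Section 2 fixes the problem and the model. Section 3 presents the algorithm and Section 4 the lower bound. The proofs are in the appendix.

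### 1.1 Related work

Concave LWSS is solved sequentially in linear time [4, 5] using the SMAWK algorithm [6]. Parallel multiplication of Monge matrices gives depth $O(\log^2n)$ and work $O(n^2\log n)$ [7, 8]. Larmore and Przytycka [9] obtained depth $O(\sqrt n\log n)$ and work $O(n^{3/2}\log n)$. Under the inverse quadrangle inequality, Lam and Chan [10] achieved near-linear work and polylogarithmic depth. Theorem 12 rules out a concave analogue of their result for black-box real costs.

Ding, Gu and Sun [11] achieve $O(n\log n)$ work, with depth roughly proportional to the number of clusters. The work is made linear in [12]. That paper also proves a depth lower bound, for a generalized recurrence in which an unknown function is applied to the computed values. Our lower bound concerns the ordinary additive problem. Both papers use the term "convex" for the inequality called concave here.

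Restricting a search to the region between known shortest paths goes back to Fuchs, Kedem and Uselton [13]. Bisecting an ordered set of terminals is also the basis of [14]. To these ideas we add tables that are refined under a budget and then used to build tables for longer chains. Our lower bound uses the standard technique of exposing hidden randomness round by round [15, 16]. Its new ingredients are the hard formula and its compact realization by Monge matrices.

## 2 Problem formulation and preliminaries

Following [2], a cost is *ordered minimizable* if some optimal clustering consists of intervals of the sorted data. Let $C(i,j)$ be the cost of the cluster $x_{i+1},\dots,x_j$. For $k\le n$, UM then asks for indices $0=p_0<\dots<p_q=n$ with $p_t-p_{t-1}\ge k$ that minimize $\sum_tC(p_{t-1},p_t)$. The case $k=1$ is the LWSS problem. The cost is *concave* if

$$C(a,c)+C(b,d)\le C(a,d)+C(b,c)\qquad(a<b<c<d).\tag{1}$$

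*Splitting is beneficial* if $C(a,b)+C(b,c)\le C(a,c)$ for all $a<b<c$.

Our algorithm runs on a CREW PRAM. Evaluating, adding, subtracting and comparing costs takes unit time. *Work* is the total number of operations, and *depth* is the number of parallel steps. Logarithms are binary, and $\tilde O$ hides a factor $\log^{O(1)}n$.

The lower bound counts only evaluations of $C$. These are made in *rounds*, and each round may depend arbitrarily on earlier answers. An algorithm with work $W$ and depth $R$ makes at most $W$ evaluations in at most $R$ rounds.

### 2.1 Monge chains

A matrix $A$ is *Monge* if $A(u,v)+A(u',v')\le A(u,v')+A(u',v)$ whenever $u<u'$ and $v<v'$. For finite entries, this is equivalent to nonnegativity of all *densities*

$$A(u,v+1)+A(u+1,v)-A(u,v)-A(u+1,v+1).$$

A *chain* of length $L$ consists of layers $V_0,\dots,V_L$, each an interval of integers, and finite Monge matrices $A_t$ on $V_{t-1}\times V_t$. A path picks one node in each of some consecutive layers and pays the corresponding entries. We write $D(u,v)$ for the distance between two nodes, and we compare paths layer by layer.

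**Lemma 1.** *Between nodes $u,v$ of different layers there is a pointwise smallest shortest path $P(u,v)$. Its subpaths are again of this form. If $u\le u'$ lie in one layer and $v\le v'$ in another, then $P(u,v)\le P(u',v')$.*

We write $P_t(u,v)$ for the node of $P(u,v)$ in layer $t$. Reversing the order of the layers preserves all these notions.

The next lemma allows entries $+\infty$. Let $\|A\|$ be the number of finite entries of $A$, and let $\otimes$ be the min-plus product.

**Lemma 2.** *For matrices of dimensions $n^{O(1)}$, the following take depth $\tilde O(1)$.*

*(a) The column minima of a $p\times q$ Monge matrix with a finite entry in every column can be found with work $\tilde O(p+q)$.*

*(b) If $A,B$ are Monge and given as lists of their finite entries, then $A\otimes B$ is Monge and can be computed with work $\tilde O(\|A\|+\|B\|+\|A\otimes B\|)$.*

Both lemmas use standard arguments, which we include in Appendix A.1.

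## 3 Faster parallel univariate microaggregation

Fix a parameter $\Lambda$ with $2\le\log n\le\Lambda\le n$. We aim to save a factor $\Lambda$ over quadratic work.

### 3.1 Reformulating univariate microaggregation as a short chain

Call a chain *short* if $L\le10\Lambda$ and every layer has at most $n+1$ nodes.

**Lemma 3.** *Suppose that in every short chain the distances from a node of $V_0$ to all later nodes can be computed with work $O(n^2/\Lambda^2)$ and depth $\Delta$. Then concave LWSS, and UM for ordered minimizable concave costs, can be solved with work $\tilde O(n^2/\Lambda)$ and depth $\tilde O(\Delta)$.*

The proof is in Appendix A.2. From now on the chain is short. We write $X\lesssim Y$ if $X\le\Lambda^{O(1)}Y$, with an absolute constant in the exponent.

### 3.2 Using stored paths

If the paths from $u$ to two targets are known, then the path to any target between them lies between the two paths. A table stores such information.

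**Definition (Table).** A *table* for layers $a\ne b$ stores, for each $u\in V_a$, the paths $P(u,z)$ for $z$ in a set $Z(u)\subseteq V_b$ that contains both ends of $V_b$. For $j\in V_b$, let $j^-\le j\le j^+$ be the nearest members of $Z(u)$, and put

$$\operatorname{gap}(u,j)=\sum_{t\text{ strictly between }a,b}\big(P_t(u,j^+)-P_t(u,j^-)\big).$$

The table has *slack* $G$ if $\sum_{u\in V_a}\operatorname{gap}(u,\varphi(u))\le G$ for every nondecreasing map $\varphi:V_a\to V_b$.

The chain is *$(\ell,G)$-prepared* if tables of slack $G$ are available for all ordered pairs of layers at distance at most $\ell$. Every chain can be $(1,0)$-prepared with work $\lesssim n$.

**Definition (Strip).** A *strip* $S$ over layers $a,\dots,b$ consists of nonempty intervals $S_t\subseteq V_t$ such that $P(u,v)$ stays in $S$ whenever $u,v\in S$. A node is *interior* if it is not an end of its interval. Strips $S^1,S^2,\dots$ over the same layers are *ordered* if $\max S^i_t\le\min S^{i+1}_t$ for all $i,t$.

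The full layers form a strip. By Lemma 1, so does the region between two paths $P(u,v)\le P(u',v')$. Cutting a strip along a path $P(u,v)$ that runs through all its layers gives two ordered strips, which share that path.

For $j\in S_b$, define the *price*

$$\pi(S,j)=|S|+\sum_{u\text{ interior},\ u\notin V_b}\operatorname{gap}(u,j).$$

**Lemma 4 (Tree).** *Let the chain be $(\ell,G)$-prepared and $b-a\le\ell$. A procedure $\mathrm{Tree}(S,j)$ computes $D(u,j)$ and $P(u,j)$ for all $u\in S\setminus V_b$, with work $\lesssim\pi(S,j)$ and depth $\tilde O(1)$. For $m$ ordered strips with one target each, the prices sum to $\lesssim n+m+G$.*

The depth does not grow with $\ell$. We can therefore cross $K\ell$ layers in $K$ stages.

**Lemma 5 (Sweep).** *Let the chain be $(\ell,G)$-prepared and $b-a\le K\ell$. A procedure $\mathrm{Sweep}(S,j)$ computes $P(u,j)$ for all $u\in S_a$ in depth $\tilde O(K)$. Each call has a price of at least $|S|$, with the following properties.*

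1. *The work is $\lesssim$ the price. Given a budget $\beta$, the call can be run with work $\lesssim\beta+1$ so that it finishes exactly when its price is at most $\beta$.*
2. *For at most $n+1$ ordered strips with one target each, the prices sum to $\lesssim n+G$.*

The proofs are in Appendices A.3 and A.4.

### 3.3 The budgeted refinement algorithm

We use sweeps to build tables for layers that are $K$ times farther apart. Computing all paths would cost at least quadratic work. Instead, we try to split every gap and abandon an attempt once its price exceeds a $1/\theta$ fraction of the gaps concerned. This bounds the work. The remaining gaps are at most $\theta$ times the corresponding prices, and Lemma 5 bounds those prices along every nondecreasing map.

Build a binary tree with root $V_b$. An interval $J=[j_1,j_2]$ with $j_2-j_1\ge2$ has midpoint $j_J=\lfloor(j_1+j_2)/2\rfloor$ and children $[j_1,j_J]$ and $[j_J,j_2]$. Put

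$$\rho_J(u)=\sum_{a<t<b}\big(P_t(u,j_2)-P_t(u,j_1)\big).$$

We maintain lists $U_J\subseteq V_a$ of nodes whose paths to both ends of $J$ are stored.

> **Algorithm 1: building the table for $a<b$**
>
> 1. Sweep the full layers to both ends of $V_b$, without a budget. Store the paths and set $U_{V_b}=V_a$.
> 2. Process the tree level by level. In parallel, for every $J$ with a midpoint and every dyadic interval $I$ of $V_a$ that meets $U_J$:
>    - Let $u_1$ and $u_2$ be the least and greatest elements of $I\cap U_J$.
>    - Let $S(I,J)$ be the strip between $P(u_1,j_1)$ and $P(u_2,j_2)$.
>    - Run $\mathrm{Sweep}(S(I,J),j_J)$ with budget $\theta^{-1}\sum_{u\in I\cap U_J}\rho_J(u)$.
>    - If it finishes, store $P(u,j_J)$ for each $u\in I\cap U_J$, and add $u$ to the lists of both children of $J$.

**Lemma 6.** *For $\theta\ge1$, an $(\ell,G)$-prepared short chain can be $(K\ell,G')$-prepared, where $G'\lesssim\theta(n+G)$. This takes work $\lesssim n^2/\theta+n+G$ and depth $\tilde O(K)$.*

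The proof is in Appendix A.5. With $\theta=\Lambda^{O(1)}$, each application multiplies $n+G$ by $\Lambda^{O(1)}$. We can thus afford $r=\Theta(\log n/\log\Lambda)$ applications, whose depths add. They cover the chain once $K^r\ge10\Lambda$, which allows $\log\Lambda=\Theta(\sqrt{\log n\log K})$.

**Theorem 7.** *There is a constant $\alpha>0$ with the following property. Let $2\le R\le n$ and $\varepsilon=\log R/\log n$. For real concave costs that can be evaluated in constant time, LWSS can be solved exactly and deterministically with depth $\tilde O(R)$ and work $O(n^{2-\alpha\sqrt\varepsilon})$. If the cost is also ordered minimizable, the same holds for UM with any $k$.*

Appendix A.6 gives the calculation. After parallel sorting and prefix sums, the theorem applies to all five costs of [2], including the sum of squared errors.

## 4 Limits of parallel univariate microaggregation

We first construct a formula whose evaluation in few rounds requires reading almost $4^h$ variables. We then realize it by a chain with only slightly more than $2^h$ nodes.

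### 4.1 A formula that is hard to evaluate in parallel

Let $\Sigma=\{0,1\}^2$. Define $\Sigma$-valued formulas $F(l,d)$ for $l,d\ge0$ as follows. If $l=0$ or $d=0$, the formula is a single variable. Otherwise, take a copy $o$ of $F(l-1,d)$ and four copies $e_a$, $a\in\Sigma$, of $F(l,d-1)$, all on disjoint variables. The value of $F(l,d)$ is $e_o$, so the value of $o$ selects one of the four copies.

**Lemma 8.** *Let $l\ge1$, $1\le m\le h$ and $R<(1+l/h)^{h-m+1}$. A randomized algorithm that evaluates $F(l,h)$ in $R$ rounds with success probability at least $2/3$ reads at least $4^m/(3R)$ variables in the worst case.*

The proof is in Appendix A.7.

### 4.2 Realizing formulas by narrow chains

A chain has *width* $w$ if all its layers equal $\{0,\dots,w-1\}$. Its *optimum* is the least cost of a path through all layers, with both ends free.

**Definition (Realization).** A *shape* consists of a length $L$, a width $w$ and $L$ intervals of integers called *windows*. Its *spread* $\sigma$ is the sum of the sizes of the windows. A formula $F$ is *realizable* with this shape if, for every $g:\Sigma\to\mathbb Z$, there is an integer chain of length $L$ and width $w$, depending on the variables, such that:

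- each entry depends on at most one variable;
- for every assignment, the optimum is $g(F)$, and it is attained by a path $x_0,\dots,x_L$ whose step $x_t-x_{t-1}$ lies in the $t$-th window for all $t$.

**Lemma 9.** *Let $o$ be realizable with length $L_o$, width $f$ and spread $\sigma_o$. Let the four formulas $e_a$ be realizable with a common shape of length $L$, width $w$ and spread $\sigma$. Then $e_o$ is realizable with*

$$\text{length }L+2L_o+4,\qquad\text{width at most }2w+\sigma+7f,\qquad\text{spread }2\sigma+2\sigma_o+12f.$$

Thus four chains fit into little more than twice the width. One bit of $o$ selects a position. The other selects one of two superimposed chains, which share their nodes and differ in their step sizes.

**Corollary 10.** *Let $0<\delta\le1$ and $M=28/\delta^2$. Then $F(l,d)$ is realizable with $L+2\le3M^l(1+\delta)^d$ and $w\le M^l(2+2\delta)^d/\delta$.*

Both statements are proved in Appendix A.8.

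### 4.3 The lower bound

**Lemma 11.** *Consider a finite family of chains of length $L$ and width $w$, and let $n\ge(L+2)(L+3)(w+1)$. Each chain can be encoded as a concave LWSS instance on $n$ points. It can also be encoded as a UM instance on $n$ points, with a common $k$, whose cost is nonnegative, ordered minimizable and concave, and for which splitting is beneficial. In both encodings, each cost depends on at most one entry of the chain, and the optimum is that of the chain plus a fixed constant.*

**Theorem 12.** *There are constants $c,\varepsilon_0>0$ with the following property. Let $n,R$ be integers with $2\le R\le n^{\varepsilon_0}$, and let $\varepsilon=\log R/\log n$. A randomized algorithm that computes the optimal cost of every concave LWSS instance on $n$ points, in $R$ rounds and with probability at least $2/3$, makes at least*

$$n^{2-c\sqrt{\varepsilon\log(1/\varepsilon)}}$$

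*evaluations in the worst case. For a suitable $k$, the same holds for UM with nonnegative, ordered minimizable, concave costs for which splitting is beneficial.*

The proofs are in Appendix A.9. A clustering reveals its cost after one more round of at most $n$ evaluations. With adjusted constants, the bound therefore also applies to finding an optimal clustering.

## 5 Conclusions

Sequentially, concavity reduces the number of cost evaluations from quadratic to linear. In $n^{o(1)}$ rounds, it saves only a factor $n^{o(1)}$ for black-box real costs. At depth $n^\varepsilon$, the best saving in the exponent is $\varepsilon^{1/2+o(1)}$ as $\varepsilon\to0$, whereas the straightforward trade-off saves $\varepsilon$.

**Limitations.** The hard instances use costs of widely differing magnitudes. The lower bound says nothing about word-size costs or about a particular cost such as the sum of squared errors. We have not optimized $\alpha$ or implemented the algorithm. It improves on $n^{2-\varepsilon}$ only for sufficiently small $\varepsilon$.

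**The remaining gap.** The two savings in the exponent differ by a factor $O(\sqrt{\log(1/\varepsilon)})$. Closing this gap remains open, as does finding the exact polynomial depth at which near-linear work becomes possible.

## References

1. J. Domingo-Ferrer, J. M. Mateo-Sanz. Practical data-oriented microaggregation for statistical disclosure control. *IEEE TKDE*, 2002.
2. F. I. Stamm, M. T. Schaub. Faster optimal univariate microaggregation. arXiv:2401.02381.
3. S. L. Hansen, S. Mukherjee. A polynomial algorithm for optimal univariate microaggregation. *IEEE TKDE*, 2003.
4. R. Wilber. The concave least-weight subsequence problem revisited. *J. Algorithms*, 1988.
5. Z. Galil, K. Park. A linear-time algorithm for concave one-dimensional dynamic programming. *Inf. Process. Lett.*, 1990.
6. A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.
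7. A. Apostolico, M. Atallah, L. Larmore, S. McFaddin. Efficient parallel algorithms for string editing and related problems. *SIAM J. Comput.*, 1990.
8. M. Atallah, S. R. Kosaraju, L. Larmore, G. Miller, S.-H. Teng. Constructing trees in parallel. *SPAA*, 1989.
9. L. Larmore, T. Przytycka. Constructing Huffman trees in parallel. *SIAM J. Comput.*, 1995.
10. T. W. Lam, K.-F. Chan. Finding least-weight subsequences with fewer processors. *Algorithmica*, 1993.
11. X. Ding, Y. Gu, Y. Sun. Parallel and (nearly) work-efficient dynamic programming. *SPAA*, 2024.
12. Optimal deterministic parallel search in totally monotone matrices. arXiv:2612.46010.
13. H. Fuchs, Z. Kedem, S. Uselton. Optimal surface reconstruction from planar contours. *Commun. ACM*, 1977.
14. D. Das, E. Kipouridis, M. Probst Gutenberg, C. Wulff-Nilsen. A simple algorithm for multiple-source shortest paths in planar digraphs. *SOSA*, 2022.
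15. R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.*, 1988.
16. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

## Appendix

We freely use sorting, prefix operations and pointer jumping, all of which have near-linear work and polylogarithmic depth. Tables and sparse matrices are stored as sorted lists and accessed by binary search.

### A.1 Proofs of Lemmas 1 and 2

For paths $X,Y$ over the same layers, the Monge inequality in each step gives

$$\operatorname{cost}(\min(X,Y))+\operatorname{cost}(\max(X,Y))\le\operatorname{cost}(X)+\operatorname{cost}(Y).\tag{2}$$

Hence the shortest paths from $u$ to $v$ are closed under minima, and $P(u,v)$ exists. Its subpaths are smallest shortest paths, since they could otherwise be replaced.

For $X=P(u,v)$ and $Y=P(u',v')$, the minimum joins $u$ to $v$ and the maximum joins $u'$ to $v'$. By (2) both are shortest, so $X\le\min(X,Y)\le Y$. This proves Lemma 1.

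For Lemma 2(a), let $y,y'$ be the first minimizing rows of columns $v<v'$. If $y'<y$, then

$$A(y',v)+A(y,v')\le A(y',v')+A(y,v)<\infty.$$

Since $A(y,v')\ge A(y',v')$, we get $A(y',v)\le A(y,v)$, a contradiction. So we can scan the middle column and recurse on both sides, restricting the rows. Each of the $O(\log q)$ levels inspects $O(p+q)$ entries.

For (b), the product is Monge by (2). Delete the columns of $B$ that have no finite entry. The finite entries of each row now form an interval. Indeed, suppose $B(y,v_1)$, $B(y,v_2)$ and $B(y',v)$ are finite, with $v_1<v<v_2$. The Monge inequality makes $B(y,v)$ finite, using $v_2$ if $y<y'$ and $v_1$ if $y>y'$.

For a row $u$ of $A$, let $Y$ be its set of finite positions. The finite positions of row $u$ of the product form a union of at most $|Y|$ intervals, which we list. We apply (a) to $A(u,y)+B(y,v)$ on these rows and columns. Summing over $u$ gives the bound. ∎

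### A.2 Proof of Lemma 3

**The size constraint.** Replace $C(i,j)$ by the pair $(\max(0,k-j+i),\,C(i,j))$, ordered lexicographically. This is the regularized cost of [2] with an infinite penalty. Both coordinates satisfy (1). Our algorithms only add, subtract and compare costs, so they apply to such pairs. It remains to solve LWSS.

**Arbitrary chains.** Consider a chain with $|V_0|=1$, at most $n+1$ nodes per layer and $N\le3n$ nodes in total. Call a layer *large* if it has more than $n/\Lambda$ nodes. Keep the first layer, the last layer, the large layers and their neighbors. These are at most $9\Lambda+2$ layers.

If two successive kept layers are not adjacent, then neither they nor the layers between them are large. Multiply the matrices between them in a balanced binary tree. The products on one level have at most $Nn/\Lambda$ entries in total, so Lemma 2 gives work $\tilde O(Nn/\Lambda)$.

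The kept layers now form a short chain. If no layer is large, this chain is a single row. Otherwise $N>n/\Lambda$, and the assumed algorithm uses work $O(n^2/\Lambda^2)=O(Nn/\Lambda)$. Vector-matrix products down the binary trees then give the distances to the dropped layers. In total, all distances from $V_0$ cost work $\tilde O(Nn/\Lambda)$ and depth $\tilde O(\Delta)$.

**From one optimal path to all distances.** View LWSS as a shortest path problem with edges $(i,j)$ for $i<j$. Suppose an optimal path $p_0<\dots<p_q$ is known. Let $f(j)$ be the distance from $p_0$, and call $(i,j)$ *tight* if $f(j)=f(i)+C(i,j)$.

By (1), if $a<b<c<d$ and both $(a,d)$ and $(b,c)$ are tight, then so are $(a,c)$ and $(b,d)$. Put $V_0=\{p_0\}$ and $V_t=[p_{t-1},p_t]$. Let $p_{t-1}<j<p_t$, and let $(i,j)$ be tight.

- If $i>p_{t-1}$, then $(p_{t-1},j)$ is tight.
- If $t\ge2$ and $i<p_{t-2}$, then $(p_{t-2},j)$ is tight.

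The known path supplies tight edges into the ends of $V_t$. Hence every $j\in V_t\setminus\{p_0\}$ has a tight edge from $V_{t-1}$.

Set $A_t(i,j)=C(i,j)$. The only undefined entry is the corner $(p_{t-1},p_{t-1})$. For $t=1$, set it to zero. For $t\ge2$ it occurs in exactly one density, with positive sign, and we give it the least nonnegative value that makes this density nonnegative. All other densities are nonnegative by (1).

A path of this chain is an LWSS path together with nonnegative loops, and every node is reached through tight edges. So the distances of the chain equal $f$. The chain has at most $2(p_q-p_0)+1$ nodes. Once $f$ is known, Lemma 2(a) gives a tight predecessor for each $j\in(p_{t-1},p_t]$.

**Finding an optimal path.** To join $a$ to $b>a$, let $c=\lfloor(a+b)/2\rfloor$. Recursively and in parallel, find optimal paths from $a$ to $c$ and from $c+1$ to $b$. The preceding step and its mirror image give the distances $f(i)$ from $a$ for $i\le c$, and the distances $f'(j)$ to $b$ for $j>c$.

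Every path uses exactly one edge from $[a,c]$ to $[c+1,b]$. We minimize the Monge matrix $f(i)+C(i,j)+f'(j)$ by Lemma 2(a), and recover the path by pointer jumping. There are $O(\log n)$ recursion levels, each with $O(n)$ chain nodes in total. ∎

### A.3 Proof of Lemma 4

For an interior node $u\notin V_b$, call the stored paths $P(u,j^-)$ and $P(u,j^+)$ its *lower* and *upper* paths. For $y\in S_t$ with $t<b-1$, define two bounds.

- $\mathrm{lo}(y)$ is the maximum of $\min S_{t+1}$ and of the next nodes of all lower paths that visit layer $t$ at a node $\le y$.
- $\mathrm{hi}(y)$ is the minimum of $\max S_{t+1}$ and of the next nodes of all upper paths that visit layer $t$ at a node $\ge y$.

For $t=b-1$, set both to $j$. Both functions are nondecreasing on each layer. Sorting and prefix operations compute them with work $\lesssim|S|$. By Lemma 1 and the definition of a strip,

$$\mathrm{lo}(y)\le P_{t+1}(y,j)\le\mathrm{hi}(y).$$

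Keep the entries $(y,z)$ with $y\in S$ and $\mathrm{lo}(y)\le z\le\mathrm{hi}(y)$, and replace all others by $+\infty$. If $y<y'$, $z<z'$, and both $(y,z')$ and $(y',z)$ are kept, then monotonicity implies that $(y,z)$ and $(y',z')$ are kept. So the matrices remain Monge. They contain $P(u,j)$ for every $u\in S\setminus V_b$.

By induction along the layers, a kept path from an interior node $u$ stays between the lower and upper paths of $u$. Thus $u$ reaches at most $\operatorname{gap}(u,j)+1$ nodes in each layer. There are at most $2(L+1)$ non-interior nodes, and each reaches at most $|S|$ nodes. Every product of consecutive restricted matrices therefore has $\lesssim\pi(S,j)$ finite entries.

We compute all $O(L^2)$ such products by Lemma 2(b), in $O(\log L)$ doubling phases. This gives all $D(u,j)$. The next node of $P(u,j)$ is the smallest optimal successor of $u$, so pointer jumping gives the paths.

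Finally, $m$ ordered strips have total size at most $(L+1)(n+m)$, and their interior nodes are distinct. In each layer, mapping an interior node to the target of its strip is nondecreasing. This map extends to a nondecreasing map on the whole layer. Since gaps are nonnegative, the gaps in all the prices sum to at most $LG$. ∎

### A.4 Proof of Lemma 5

Cut the layers $a,\dots,b$ into at most $\min(K,L)$ blocks of length at most $\ell$, in the same way for all calls. Process the blocks from last to first. For the last block, call Tree with target $j$.

Consider an earlier block $c,\dots,d$, where $D(v,j)$ and $P(v,j)$ are known for all $v\in S_d$. We recurse on pairs $(S',U)$. Here $S'$ is a strip over the block, $U\subseteq S'_c$ is an interval, and $P(u,j)$ runs inside $S'$ within the block for each $u\in U$. Initially $S'$ is the restriction of $S$ and $U=S_c$.

Let $u$ be the median of $U$. Run Tree on $S'$ in the reversed chain, with target $u$. This gives $D(u,v)$ and $P(u,v)$ for all $v\in S'_d$. The smallest minimizer $v$ of $D(u,v)+D(v,j)$ is $P_d(u,j)$. So we obtain $D(u,j)$, and $P(u,j)$ is the concatenation of $P(u,v)$ and $P(v,j)$.

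Cut $S'$ along $P(u,v)$, and recurse on the nonempty halves of $U\setminus\{u\}$. Lemma 1 preserves the invariant. Each block has $O(\log n)$ recursion levels, so the total depth is $\tilde O(K)$.

Define the price of the sweep as the sum of the prices of its Tree calls. It is at least $|S|$, and the work is $\lesssim$ the price.

Given a budget $\beta$, first test whether $|S|\le\beta$. Then compute the prices of each recursion level before executing it, and stop if the total would exceed $\beta$. The strips of one level have total size $\lesssim|S|$, so these tests take work $\lesssim\beta+1$. This proves property 1.

For property 2, fix a block and a recursion level. The Tree calls of all the sweeps together use ordered strips. Their number is at most $\sum_i|S^i_c|=O(n)$. By Lemma 4, their prices sum to $\lesssim n+G$. Summing over blocks and levels completes the proof. ∎

### A.5 Proof of Lemma 6

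Run Algorithm 1, or its mirror image, in parallel for all $O(L^2)$ ordered pairs of layers at distance at most $K\ell$. It suffices to analyze one pair. The tree has $O(\log n)$ levels, so the depth is $\tilde O(K)$.

**Work.** Step 1 takes work $\lesssim n+G$. For fixed $u$ and a fixed level of the tree, telescoping gives $\sum_J\rho_J(u)\le Ln$. Each $u$ lies in $O(\log n)$ dyadic intervals. Hence all budgets together are $\lesssim n^2/\theta$.

A finished attempt has price at least $|I\cap U_J|$. The lists $U_J$ therefore have total size $\lesssim n+n^2/\theta$, which also bounds the number of attempts. Property 1 of Lemma 5 gives the claimed work.

**Slack.** Fix a nondecreasing map $\varphi$, and suppose $\varphi(u)\notin Z(u)$. The neighbors of $\varphi(u)$ in $Z(u)$ are the ends of an interval $J$ such that $u\in U_J$ and all attempts $(I,J)$ with $u\in I$ failed. We say that $u$ is *stuck* at $J$. Then $\operatorname{gap}(u,\varphi(u))=\rho_J(u)$.

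Fix a level of the tree. For each $J=[j_1,j_2]$ on it, the set $\{u:j_1<\varphi(u)<j_2\}$ is an interval. Split it into $O(\log n)$ dyadic pieces. If a piece $I$ contains a node stuck at $J$, then the attempt $(I,J)$ failed, so

$$\sum_{u\in I\cap U_J}\rho_J(u)<\theta\cdot\big(\text{price of }\mathrm{Sweep}(S(I,J),j_J)\big).$$

For fixed $i$, take the $i$-th such piece of every $J$ that has one. The pieces are disjoint and occur in the same order as the intervals $J$. By Lemma 1, their strips are ordered. Property 2 of Lemma 5 bounds the sum of their prices by $\lesssim n+G$. Summing over $i$ and over the levels gives slack $\lesssim\theta(n+G)$. ∎

### A.6 Proof of Theorem 7

Choose $c_0\ge0$ so that one application of Lemma 6 gives $n+G'\le\Lambda^{c_0}\theta(n+G)$ with work at most $\Lambda^{c_0}(n^2/\theta+n+G)$. Enlarge $c_0$ so that this work bound also covers the initial preparation and one Tree call on the full layers. Put $\theta=\Lambda^{c_0+3}$ and $c_1=3c_0+6$, and set

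$$\Lambda=n^{\sqrt\varepsilon/c_1},\qquad r=\lfloor1/\sqrt\varepsilon\rfloor,\qquad K=\lceil10R\rceil.$$

Since $\varepsilon\ge1/\log n$, we have $\Lambda\ge2^{\sqrt{\log n}/c_1}$. For large $n$, this exceeds every fixed power of $\log n$. Moreover $1\le r\le\log n$ and $\Lambda^{c_1r}\le n$, while

$$K^r\ge10n^{\sqrt\varepsilon/2}\ge10\Lambda.$$

After $r$ applications of Lemma 6, a short chain is therefore $(L,G)$-prepared, with $n+G\le n\Lambda^{(2c_0+3)r}$. One reversed Tree call gives all distances from the source. The depth is $\tilde O(R)$, and the work is at most

$$(r+2)\Lambda^{c_0}\big(n^2/\theta+n\Lambda^{(2c_0+3)r}\big)=O(n^2/\Lambda^2).$$

Lemma 3 now gives work $\tilde O(n^2/\Lambda)=O(n^2/\sqrt\Lambda)$. Take $\alpha=1/(2c_1)$. ∎

### A.7 Proof of Lemma 8

**Notation.** Form a binary tree with root label $(l,h)$. A node labeled $(l',d)$ is a leaf if $l'=0$ or $d=0$. Otherwise it has left child $(l'-1,d)$ and right child $(l',d-1)$. By Pascal's rule, there are $\binom{l+h}{l}$ leaves.

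Each right turn on the way to a node gives that node one *key*, namely the rightmost leaf of the left subtree passed at that turn. The keys of a leaf are distinct and lie to its left.

The variables of $F(l,h)$ can be written as $T_z[a]$, where $z$ is a leaf and the address $a$ has one symbol of $\Sigma$ for each key of $z$. From left to right, define

$$s_z=T_z\big[(s_y)_{y\text{ a key of }z}\big],$$

and call the variable on the right the *true variable* of $z$. By induction on the formula, its value is $s_{z^*}$, where $z^*$ is the rightmost leaf.

For a multiset $A$ of positive integers, let $\mu(A)$ be its $m$-th largest element, or $0$ if $|A|<m$. Define the *time* of a leaf by

$$\tau(z)=1+\mu(\{\tau(y):y\text{ a key of }z\}).$$

For $r\ge1$, we have $\tau(z)>r$ exactly when at least $m$ keys of $z$ have time at least $r$.

**In each subtree, the rightmost leaf has the largest time.** Consider a node $(l',d)$ whose keys have the multiset of times $A$, so that $|A|=h-d$. The time $\Phi_{l'}(A)$ of its rightmost leaf satisfies

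$$\Phi_{l'}(A)=\begin{cases}1+\mu(A)&\text{if }l'=0\text{ or }d=0,\\ \Phi_{l'}(A\uplus\{\Phi_{l'-1}(A)\})&\text{otherwise.}\end{cases}$$

By induction on $l'+d$, this function is nondecreasing in each element of $A$.

We claim that $\Phi_{l'}(A)\ge\Phi_{l'-1}(A)$. For $d=0$ equality holds. For $l'=1$, the claim holds because adding elements cannot decrease $\mu$. Otherwise, induction on $l'+d$ and monotonicity give

$$\Phi_{l'}(A)\ge\Phi_{l'-1}(A\uplus\{\Phi_{l'-1}(A)\})\ge\Phi_{l'-1}(A\uplus\{\Phi_{l'-2}(A)\})=\Phi_{l'-1}(A).$$

So the rightmost leaf of a node has at least the time of the rightmost leaf of its left child. The statement follows by induction on the tree.

**Few leaves share a time.** Fix $r\ge1$, and let a node $(l',d)$ have $u$ keys of time at least $r$. If $u\ge m$, no leaf below it has time $r$. If $u<m$, we claim that at most $\binom{l'+m-1-u}{l'}$ leaves below it have time $r$.

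This is clear at a leaf. At an internal node, consider the rightmost leaf of the left child. If its time is below $r$, the left subtree contributes nothing, and the right child has the same $l'$ and $u$. Otherwise the right child has $u+1$ keys of time at least $r$, and the count is at most

$$\binom{l'+m-2-u}{l'-1}+\binom{l'+m-2-u}{l'}=\binom{l'+m-1-u}{l'}.$$

All times lie in $\{1,\dots,\tau(z^*)\}$. Therefore

$$\tau(z^*)\ge\frac{\binom{l+h}{l}}{\binom{l+m-1}{l}}=\prod_{j=m}^h\Big(1+\frac lj\Big)>R.$$

**True variables are rarely read early.** Choose all variables independently and uniformly, and fix the random choices of an algorithm that reads at most $Q$ variables. Reading the true variable of $z$ in a round $r<\tau(z)$ is an *early read*.

Fix $r\le R+1$, and generate the input $T$ as follows. Draw a uniform input $T'$, and independent uniform symbols $\xi_z$ for the leaves with $\tau(z)\ge r$. Go through the leaves from left to right, and overwrite the true variable of each such leaf by $\xi_z$. The overwritten address depends only on earlier leaves. Hence the result $T$ is uniform, and $s_z=\xi_z$ for these leaves.

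If the run on $T$ has no early read before round $r$, it has not seen an overwritten variable. Its requests in round $r$, or its answer if $r=R+1$, are then those of the run on $T'$. The latter run is independent of the $\xi_z$.

For a leaf with $\tau(z)>r$, at least $m$ coordinates of its true address are distinct symbols $\xi_y$. A request of the run on $T'$ matches them with probability at most $4^{-m}$. So the first early read occurs in round $r\le R$ with probability at most $Q4^{-m}$.

For $r=R+1$, the correct answer is $\xi_{z^*}$. The probability of a correct answer without an early read is therefore at most $1/4$. Averaging over the random choices of the algorithm gives $2/3\le1/4+RQ4^{-m}$, which implies the bound. ∎

### A.8 Proofs of Lemma 9 and Corollary 10

There are finitely many assignments, so all large constants below can be chosen independently of the variables. We use three elementary operations.

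- **Repetition.** Repeating the first or last node of each layer preserves the Monge property and the optimum. This lets us widen a chain or extend it to all integer nodes.
- **Gluing.** Let $P$ be an integer Monge matrix whose density is positive wherever that of $E$ is negative. Then $E+HP$ is Monge for $H\ge4\max|E|$.
- **Placing chains side by side.** For $b(x)=\lfloor x/f\rfloor$ and any constants $c,c'$, the density of $(x'-x-c)(b(x')-b(x)-c')$ is

  $$b(x+1)-b(x)+b(x'+1)-b(x').\tag{3}$$

  Put chains of width $f$ and equal length into the diagonal blocks of otherwise zero matrices, and add $H(x'-x)(b(x')-b(x))$. By (3) and gluing, the result is Monge for large $H$. The diagonal blocks are unchanged, and every other entry is at least $H$.

None of these operations makes an entry depend on an additional variable.

We now prove Lemma 9. Round $w$ up to a multiple of $f$, fix $g$, and write the symbols of $\Sigma$ as $(q,s)$.

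**The position bit.** For each $s$, take the chains realizing $g(e_{0,s})$ and $g(e_{1,s})$. Add a zero matrix at both ends, each with window $[-f,f)$. Place the two chains side by side, with a penalty so large that any path changing sides costs more than $\max g$. Extend the result to all integer nodes, and call it $Y^s$.

This chain has length $L'=L+2$. Write its windows as $[a_t,a_t+\beta_t)$, and put $B_t=\beta_1+\dots+\beta_t$ and $B=B_{L'}=\sigma+4f$.

Every path of $Y^s$ that starts in $I_q=[qw,(q+1)w)$ costs at least $g(e_{q,s})$. Equality is attained by a path that stays in $I_q$ and respects the windows. Thanks to the zero matrices, we may prescribe the residues of its two ends modulo $f$.

**The step bit.** Let $W$ be the least multiple of $f$ that is at least $2w+B$. Define the adjacent intervals $Z_t^s=[a_t+s\beta_t,\,a_t+(s+1)\beta_t)$. On nodes $0,\dots,W-1$, put

$$E_t(y,y')=\begin{cases}Y^s_t(y-sB_{t-1},\,y'-sB_t)&\text{if }y'-y\in Z_t^s\text{ for some }s\in\{0,1\},\\0&\text{otherwise.}\end{cases}$$

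Let $\psi_t:\mathbb Z\to\mathbb Z$ be a convex function whose increments, from left to right, are:

- $\dots,-3,-2$ up to the start of $Z_t^0$;
- $-1$ within $Z_t^0$;
- $0$ from the end of $Z_t^0$ to the start of $Z_t^1$;
- $1$ within $Z_t^1$;
- $2,3,\dots$ afterwards.

The density of $\psi_t(y'-y)$ is the second difference of $\psi_t$ at $v=y'-y$. It is positive unless $v-1,v,v+1$ all lie in one $Z_t^s$. In that case, the density of $E_t$ is a density of $Y_t^s$ and is nonnegative. By gluing, $E_t(y,y')+H\psi_t(y'-y)$ is Monge for large $H$. These matrices form the middle of the new chain.

Put $\eta_s=2s-1$. The function $\psi_t(v)-\eta_sv$ attains its minimum exactly on $Z_t^s$. Let $\kappa_s$ be the sum of these minima over $t$.

**Applying the selector.** Before the middle, place $W/f$ realizations of $o$ side by side, one for each multiple $y$ of $f$ in $[0,W)$. The copy on $[y,y+f)$ realizes

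$$(q,s)\mapsto H\big(\eta_sy-\kappa_s+[y\notin I_q]\big),$$

where $[\cdot]$ is an indicator. Append to each copy a matrix that is zero in its first column and equal to a large constant elsewhere.

After the middle, place copies that realize $(q,s)\mapsto-H\eta_sy$. Prepend to each a matrix that is zero in its first row and equal to a large constant elsewhere. These constants and the penalties for changing blocks are chosen last, so large that no optimal path pays them.

Now let $o=(q,s)$. An optimal path crosses the middle along nodes $y_0,\dots,y_{L'}$ whose ends are multiples of $f$. With $v_t=y_t-y_{t-1}$, the best completion of such a middle path costs

$$\sum_tE_t(y_{t-1},y_t)+H\Big([y_0\notin I_q]+\sum_t\big(\psi_t(v_t)-\eta_sv_t\big)-\kappa_s\Big).$$

The factor of $H$ is a nonnegative integer. It vanishes exactly when $y_0\in I_q$ and $v_t\in Z_t^s$ for all $t$. If it does not vanish, the cost exceeds $\max g$ for large $H$. If it vanishes, then $x_t=y_t-sB_t$ is a path of $Y^s$ with the same cost, which is at least $g(e_{q,s})$.

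Conversely, take a path of $Y^s$ with cost $g(e_{q,s})$ that stays in $I_q$, respects the windows, and has $x_0\equiv0$ and $x_{L'}\equiv-sB\pmod f$. Then $y_t=x_t+sB_t$ lies in $[0,W)$ and has a completion of cost $g(e_{q,s})$. Hence the optimum is $g(e_o)$.

This optimal path can be chosen to respect the windows of $o$ on both sides, the window $[-f,f)$ at the two connecting matrices, and $Z_t^0\cup Z_t^1$ in the middle. The spread is thus $2(\sigma_o+2f)+2B=2\sigma+2\sigma_o+12f$, and the length is $L+2L_o+4$. In terms of the original $w$, we have $W\le2w+\sigma+7f$. The shape does not depend on $g$. This proves Lemma 9.

For Corollary 10, a variable is realized by one $1\times1$ matrix, with $L=w=\sigma=1$. Put $U=M^l(2+2\delta)^d$. We show by induction that $\sigma\le U$ and $w\le U/\delta$. By Lemma 9, it suffices that

$$\frac2{2+2\delta}+\frac{2+12/\delta}{M}\le1\qquad\text{and}\qquad\frac{2+\delta}{2+2\delta}+\frac7M\le1.$$

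Both hold for $M=28/\delta^2$ and $\delta\le1$. The quantity $\lambda=L+2$ satisfies $\lambda(l,d)=\lambda(l,d-1)+2\lambda(l-1,d)$, with initial value $3$. Its bound follows from $1/(1+\delta)+2/M\le1$. ∎

### A.9 Proofs of Lemma 11 and Theorem 12

Put $q=L+2$, $\Delta=\lfloor n/q\rfloor\ge(q+1)(w+1)$ and $b(i)=\lfloor i/\Delta\rfloor$. Then $b(n)=q$. Widen the chain to width $\Delta$ by repetition.

Let $E(i,j)=A_t(i\bmod\Delta,\,j\bmod\Delta)$ if $b(i)=t$ and $b(j)=t+1$ with $1\le t\le L$. Let $E(i,j)=0$ otherwise. For a large $H$, common to the family, define

$$C_0(i,j)=E(i,j)+H(j-i-\Delta)\big(b(j)-b(i)-1\big)+H\,[\,j<n\text{ and }j\bmod\Delta\ge w\,].$$

The last term depends only on $j$. By (3) and gluing, $C_0$ is concave.

For $i<j$, the second term vanishes if $b(j)=b(i)+1$ and is at least $H$ otherwise. The subsequences without a penalty thus have $q$ clusters and correspond exactly to the paths through the original chain, with the same costs. This is the LWSS encoding.

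For UM, let $k=\Delta-w$ and

$$C(i,j)=C_0(i,j)+H'\big(2(j-i)-1\big),\qquad H'\ge3\max|C_0|,$$

where the maximum is over the whole family. This cost is concave and nonnegative, and splitting is beneficial. Take the data points $1,\dots,n$, and give every non-interval a sufficiently large fixed cost. The cost is then ordered minimizable.

The clusterings without a penalty are feasible. Since $(q+1)k\ge q\Delta+q+1>n$, no feasible clustering has more than $q$ clusters. So the added term sums to at least $H'(2n-q)$, with equality for $q$ clusters. The UM optimum is therefore the optimum of the chain plus $H'(2n-q)$. This proves Lemma 11.

For Theorem 12, put

$$\gamma=2\sqrt{\varepsilon\log(1/\varepsilon)},\qquad\delta=\sqrt{\varepsilon/\log(1/\varepsilon)},$$

$$h=\lfloor(1-c_2\gamma)\log n\rfloor,\qquad l=\lceil\delta h\rceil,\qquad m=h-\lfloor\gamma h\rfloor,$$

with a constant $c_2$ to be fixed. Realize $F(l,h)$ by Corollary 10, using an injective $g$. Then

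$$\log\big((L+2)(L+3)(w+1)\big)\le h+O\big((\delta h+1)\log(2/\delta)\big)\le h+O(\gamma\log n).$$

The last step uses $\log(2/\delta)=O(\log(1/\varepsilon))$ and $\varepsilon\ge1/\log n$. The implied constants do not depend on $c_2$. So Lemma 11 applies when $c_2$ is large enough. Then choose $\varepsilon_0$ so small that $\delta\le1$, $h\ge\frac12\log n$ and $m\ge1$.

Since $1+\delta\ge2^\delta$ and $\gamma\delta=2\varepsilon$,

$$(1+l/h)^{h-m+1}>2^{\delta\gamma h}\ge2^{\varepsilon\log n}=R.$$

Each cost evaluation reads at most one variable, and the optimal cost determines the value of the formula. By Lemma 8, the number of evaluations is at least $4^m/(3R)\ge n^{2-O(\gamma)}$. ∎
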